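# Higher-Order GNNs with Mean Aggregation and Preservation under Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the uniform expressive power of higher-order graph neural networks (GNNs) with mean aggregation, continuous combination functions, and threshold classification. The networks have arbitrary order, compute with real numbers, and have no equality test. For message passing, Schönherr and Lutz showed that ReLU and sigmoid both give alternation-free modal logic, relative to MSO. At higher order the two activations differ. With means over the whole graph and a strict threshold, the first-order properties expressed by ReLU networks are exactly those that are definable without equality and preserved under extensions of finite graphs. Arbitrary continuous combination functions add no first-order property. Simple sigmoid networks, whose layers apply the sigmoid to affine combinations of features and their means, express exactly equality-free existential first-order logic, even relative to MSO. Both characterizations adapt to networks that also average over neighborhoods. The gap is large: ReLU networks with two variables reach beyond every level of the quantifier alternation hierarchy. We also obtain a substitute for the Łoś–Tarski theorem on finite structures, in which existential formulas are replaced by ReLU terms that are correct under every weighting of the vertices.

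## 1 Introduction

Graph neural networks (GNNs) compute by repeatedly aggregating features and combining the results. A logical characterization identifies the properties that an architecture can express. In the *uniform* setting, which we adopt throughout, one network has to work for graphs of all sizes. Barceló et al. (2020) gave the first such characterization: relative to first-order logic (FO), message passing with sum aggregation corresponds to graded modal logic.

Schönherr and Lutz (2026) found that mean aggregation behaves very differently. If combination functions are continuous and classification is by a threshold, then relative to monadic second-order logic (MSO) only *alternation-free* modal logic (AFML) remains. Apart from a test for the absence of successors, an AFML formula uses only diamonds or only boxes. The same logic is obtained for ReLU, for sigmoid, and for arbitrary continuous functions.

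This suggests that continuous averaging cannot alternate quantifiers, and that the activation function makes no difference. Message passing, however, only sees trees of bounded depth, so it is unclear whether these are facts about mean aggregation itself. We therefore study networks that keep features for tuples of any fixed length. They may average over all vertices, and over neighborhoods specified by a finite set $\Gamma$ of quantifier-free *guards*. Like message-passing networks, they cannot test vertices for equality. Such a test would give them access to $1/|V|$, and ReLU networks would then express all of FO.

Both suggestions turn out to be false, and we determine what holds in their place.

1. Continuity forces a semantic restriction. Every MSO property expressed with a strict threshold is invariant under scaling the graph, and is preserved under extensions that leave empty neighborhoods empty. We call the class of properties with these two features $\mathrm{EXT}_\Gamma$.
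2. Within FO, this is the only restriction. ReLU networks express *every* FO property in $\mathrm{EXT}_\Gamma$.
3. Simple sigmoid networks obey a syntactic restriction. Their MSO properties are exactly those of $\exists\mathrm{FO}_\Gamma$, equality-free existential FO with tests for empty neighborhoods. This logic is the first-order counterpart of the diamond half of AFML.
4. ReLU networks with only two variables express FO properties of arbitrarily high alternation depth.

| Combination | Message passing, wrt. MSO | Higher order, wrt. FO | Higher order, wrt. MSO |
|---|---|---|---|
| continuous | AFML† | $\mathrm{EXT}_\Gamma\cap\mathrm{FO}$ (Th. 2) | $\subseteq\mathrm{EXT}_\Gamma$ (Th. 1) |
| simple, ReLU | AFML† | $\mathrm{EXT}_\Gamma\cap\mathrm{FO}$ (Th. 2) | $\subseteq\mathrm{EXT}_\Gamma$ (Th. 1) |
| simple, sigmoid | AFML† | $\exists\mathrm{FO}_\Gamma$ (Th. 4) | $\exists\mathrm{FO}_\Gamma$ (Th. 4) |

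*Table 1: Summary. Entries marked † are due to Schönherr and Lutz (2026) and cover strict and non-strict thresholds together. The other entries are for strict thresholds; non-strict ones give the complements.*

Over arbitrary structures, the Łoś–Tarski theorem says that FO formulas preserved under extensions are equivalent to existential ones. Over finite structures it fails (Tait 1959; Gurevich 1984). ReLU networks thus capture the semantic side of that theorem, and sigmoid networks capture its syntactic side. Our ReLU construction also gives a substitute for the theorem that does hold in the finite (Corollary 1).

**Related Work.** Kuusisto and Lutz (2026) survey the logic of GNNs. Higher-order networks go back to Morris et al. (2019) and Maron et al. (2019). We present them as terms, following Geerts and Reutter (2022) and Adam-Day et al. (2024). Higher-order networks that average and have no access to equality were introduced for size transferability by Herbst and Jegelka (2025), who study approximation and distinguishing power. Schönherr et al. (2026) compare deep homomorphism networks, including a version with mean aggregation, to fragments and extensions of FO.

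Wałęga and Cuenca Grau (2026a; 2026b) connect GNNs to preservation theorems for unraveling-invariant classes, where existential normal forms exist. Dawar and Sankaran (2021) show that extension-preserved FO properties of finite structures have unbounded alternation depth. Khalife and Tonelli-Cueto (2025) separate ReLU from sigmoid for sum aggregation and classification with a margin.

From Schönherr and Lutz (2026) we take two ideas: perturbing a highly scaled graph, and representing truth by positive values and falsity by zero. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

Fix a finite relational signature $\tau$ whose symbols have positive arity. A *graph* $G$ is a finite $\tau$-structure with non-empty vertex set $V$. Labeled directed graphs are the case of one binary symbol $E$ and some unary symbols. We write $G[S]$ for the substructure induced by $S\subseteq V$. A *property* is an isomorphism-closed class of pointed graphs $(G,v)$. We identify a logic with the class of properties that it defines.

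**Higher-Order GNNs.** A *guard* is a quantifier-free, equality-free formula $\gamma(\bar x,\bar y)$. For a tuple $\bar a$, its *guard set* is $\{\bar b\mid G\models\gamma(\bar a,\bar b)\}$. Fix a finite, possibly empty set $\Gamma$ of guards. *Terms* are formed by the rule
$$t ::= c\;\mid\; R(\bar x)\;\mid\; f(t_1,\dots,t_m)\;\mid\;\operatorname{Mean}_{\bar y}[\,t\mid\gamma(\bar x,\bar y)\,].$$
Here $c\in\mathbb R$, $R\in\tau$, and $f:\mathbb R^m\to\mathbb R$ is continuous. The tuple $\bar y$ consists of distinct variables not in $\bar x$, which the mean binds. The guard $\gamma$ is $\top$ or belongs to $\Gamma$. For the guard $\top$ we write $\operatorname{Mean}_{\bar y}t$.

A *weighting* of $G$ is a map $w:V\to(0,\infty)$. The weight $w(\bar b)$ of a tuple is the product of the weights of its entries, and the weight $w(Y)$ of a set is the sum of the weights of its members. The value $t^{G,w}(\bar a)$ is defined by recursion. Atoms have value $0$ or $1$. A mean with guard set $Y$ has value
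$$\sum_{\bar b\in Y}\frac{w(\bar b)}{w(Y)}\;t^{G,w}(\bar a,\bar b),$$
which is $0$ if $Y=\emptyset$. We write $t^G$ when all weights are $1$. Continuous functions are bounded on compact sets, so each term is bounded in absolute value by a constant independent of $G$, $w$, and $\bar a$.

A *higher-order GNN* is a term $t(x)$ with at most one free variable. It defines the property $\{(G,v)\mid t^G(v)>0\}$. Networks thus run on unweighted graphs. We write $\mathrm{HO}^c_\Gamma$ for the class of properties so defined. Since $t\ge0$ is the negation of $-t>0$, non-strict thresholds give exactly the complements, and we do not treat them separately.

For an activation function $f$, *neurons* $\nu$ and *pre-activations* $g$ are given by
$$\nu ::= c\mid R(\bar x)\mid f(g),\qquad g::=c_1m_1+\dots+c_Km_K,$$
where each $m_i$ is a neuron or a mean $\operatorname{Mean}_{\bar y}[\nu\mid\gamma]$ of a neuron. A GNN is *simple* if it is a pre-activation. The resulting class of properties is $\mathrm{HO}^f_\Gamma$.

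A *ReLU term* is a term that uses only affine functions, $\mathrm{ReLU}$, $\min$, $\max$, and absolute value. Because $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, every ReLU term can be written as a ReLU pre-activation. Because terms are bounded, truncated ReLU gives the same class after rescaling. The sigmoid is $\sigma(z)=(1+\tanh(z/2))/2$, and hence $\mathrm{HO}^\sigma_\Gamma=\mathrm{HO}^{\tanh}_\Gamma$.

The continuous networks of Schönherr and Lutz are terms with two variables and the guard $E(x,y)$, and their simple networks are simple in our sense. Invariant graphon networks (Herbst and Jegelka 2025), run on finite graphs with Boolean features, are simple GNNs with $\Gamma=\emptyset$. General terms also cover softmax attention. It is a quotient of two means, and on non-empty guard sets the denominator is bounded away from zero.

**Logic.** The expansion $G^+$ of $G$ has, for each $\gamma\in\Gamma$, an additional relation $\mathrm{Ne}_\gamma$ containing the tuples whose guard set is non-empty. The atom $\mathrm{Ne}_\gamma(\bar x)$ is computed by the term $\operatorname{Mean}_{\bar y}[1\mid\gamma]$. We call the atoms $R(\bar x)$ and $\mathrm{Ne}_\gamma(\bar x)$ *extended atoms*. The logic $\exists\mathrm{FO}_\Gamma$ consists of the formulas $\exists\bar y\,\theta$, where $\theta$ is a Boolean combination of extended atoms.

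A graph $H$ is a *$\Gamma$-extension* of $G$ if $G^+$ is an induced substructure of $H^+$. For $\Gamma=\emptyset$, this just says that $G$ is an induced substructure of $H$. For $\Gamma=\{E(x,y)\}$, it also says that sinks of $G$ are sinks of $H$.

**Scaling and Blow-Ups.** For $m:V\to\{1,2,\dots\}$, the *blow-up* $m\cdot G$ has the vertices $(a,i)$ with $1\le i\le m(a)$. A tuple is in a relation if its projection to $G$ is. A property is *blow-up invariant* if it never distinguishes $(G,v)$ from $(m\cdot G,(v,1))$. It is *scale invariant* if this holds for all constant $m$. The class $\mathrm{EXT}_\Gamma$ consists of the scale invariant properties that are preserved under $\Gamma$-extensions.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\mathcal P$ be defined by a higher-order GNN $t$.*

1. *$\mathcal P$ is scale invariant.*
2. *If $\mathcal P\in\mathrm{MSO}$, then $\mathcal P$ is blow-up invariant.*
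3. *If $\mathcal P$ is blow-up invariant, then for every weighting $w$,*
$$t^{G,w}(v)>0\;\Longrightarrow\;(G,v)\in\mathcal P\;\Longrightarrow\;t^{G,w}(v)\ge0.$$

**Lemma 2.** *An FO property is scale invariant if and only if it is FO-definable without equality.*

## 3 Continuous Combination Functions

We begin with the restriction that applies to all our networks.

**Theorem 1.** $\mathrm{HO}^c_\Gamma\cap\mathrm{MSO}\subseteq\mathrm{EXT}_\Gamma$.

For the proof, and again in Section 5, we describe what a term computes when the weights outside a set $S$ tend to zero. Some care is needed because a guard set may contain no tuple over $S$.

Fix $G$ and positive reals $\omega(b)$, $b\in V$, that are linearly independent over $\mathbb Q$. Let $S\subseteq V$. The *cost* of a tuple is the sum of $\omega(b)$ over its entries $b\notin S$, counted with multiplicity. For a non-empty guard set $Y$, let $Y^S$ be the set of its tuples of least cost. These tuples all have the same entries outside $S$. If $Y$ contains tuples over $S$, then $Y^S$ consists of exactly those.

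An *instance* $e$ is a term together with an assignment of vertices to its free variables. Its *$S$-evaluation* is the function $e^S:(0,\infty)^S\to\mathbb R$ defined like the weighted semantics, with two changes: a mean ranges over $Y^S$ in place of $Y$, and entries outside $S$ have weight $1$. Thus $e^V(w)=e^{G,w}$, and $e^\emptyset$ is a number. The bounds on the values of terms also apply to $S$-evaluations.

Let $\mathrm{cl}(e,S)$ consist of $S$ and all vertices assigned to a variable at some point of this recursion. For a mean over $j$ variables, $|Y^S|\le(|S|+j)^j$. Hence $|\mathrm{cl}(e,S)|$ is bounded in terms of $|S|$ and the size of the term, where a real constant counts as one symbol.

**Lemma 3.** *Let $C=\mathrm{cl}(e,S)$ and $w\in(0,\infty)^S$.*

1. *If the graph $H$ contains the vertices $C$ and $H^+[C]=G^+[C]$, then $e^S(w)$ is a limit of values $e^{H,w'}$ for weightings $w'$ of $H$.*
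2. *If $C\subseteq S'\subseteq V$, then $e^S(w)$ is a limit of values of $e^{S'}$.*

*Proof.* For Point 1, keep $w$ on $S$. Give each $b\in C\setminus S$ the weight $\varepsilon^{\omega(b)}$, and all remaining vertices the weight $\varepsilon^M$. Here $M$ exceeds the cost of every tuple used in the $S$-evaluation of $e$. We show that, as $\varepsilon\to0$, the value of every instance met in that evaluation tends to its $S$-evaluation at $w$.

We use induction. The claim is immediate for constants and atoms, and follows from continuity for function applications. Consider a mean with guard set $Y$ in $G$ and $Y'$ in $H$. As $H^+[C]=G^+[C]$, either both sets are empty or neither is, and they contain the same tuples over $C$. In the non-empty case, $Y^S\subseteq Y'$, and every other tuple of $Y'$ has a weight of strictly higher order in $\varepsilon$. The distribution on $Y'$ therefore tends to the distribution on $Y^S$ used in the $S$-evaluation. The claim follows from the induction hypothesis and boundedness.

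For Point 2, keep $w$ on $S$ and give each $b\in S'\setminus S$ the weight $\varepsilon^{\omega(b)}$. For every non-empty guard set $Y$ met in the $S$-evaluation, the tuples in $Y^S$ are over $S'$. So $Y^{S'}$ consists of all tuples of $Y$ over $S'$, and the same induction applies with $Y'=Y^{S'}$. ∎

*Proof of Theorem 1.* Let $t$ define $\mathcal P\in\mathrm{MSO}$. Lemma 1 gives scale invariance. Suppose that $t^G(v)>0$ and that $H$ is a $\Gamma$-extension of $G$. Point 1 of Lemma 3 with $S=V$ gives a weighting $w'$ with $t^{H,w'}(v)>0$. By Lemma 1, $(H,v)\in\mathcal P$. ∎

## 4 ReLU Activation

The main result of this section is a converse of Theorem 1 within FO.

**Theorem 2.** $\mathrm{HO}^c_\Gamma\cap\mathrm{FO}=\mathrm{HO}^{\mathrm{ReLU}}_\Gamma\cap\mathrm{FO}=\mathrm{EXT}_\Gamma\cap\mathrm{FO}$. *The same holds for truncated ReLU.*

Properties in $\mathrm{EXT}_\Gamma\cap\mathrm{FO}$ need not have an existential definition that we could translate. We instead translate *every* formula, allowing an error that is harmless for properties preserved under extensions.

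**Theorem 3.** *For every equality-free FO formula $\varphi(x)$ over the extended atoms, there is a ReLU term $N(x)$ with integer coefficients such that, for all $G$, $w$, and $v$:*

1. *if $G^+\models\varphi(v)$, then $N^{G,w}(v)>0$;*
2. *if $N^{G,w}(v)>0$, then $G^+[S]\models\varphi(v)$ for some $S\subseteq V$ with $v\in S$.*

The obstacle is negation. A mean of truth values can be positive and arbitrarily small, and no continuous function maps all such values to $0$ while mapping $0$ to $1$. Our network therefore guesses a small unit, evaluates $\varphi$ in multiples of that unit, and measures how inconsistent the result is. A correct guess produces no inconsistency. A wrong guess may pass the test too, but then the computed truth values are correct for some random sample of the graph. The last step combines the Tarski–Vaught test with sampling as used in property testing (Goldreich, Goldwasser, and Ron 1998).

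*Proof.* Let $\varphi$ be built with $\neg$, $\vee$, and $\exists$. Let it have quantifier rank $k$, at most $\ell\ge1$ variables, and $h$ quantifiers. The variables $p,q,z_1,\dots,z_\ell$ are fresh. The *mass* of a set $X\subseteq V$ is $w(X)/w(V)$.

*Units.* Define
$$d(y,y')=\sum_\alpha\operatorname{Mean}_{\bar z}\,\bigl|\alpha(y,\bar z)-\alpha(y',\bar z)\bigr|.$$
The sum has one atom $\alpha$ for each $R\in\tau$ and each argument position of $R$. That position holds $y$ or $y'$, and the others hold distinct variables $\bar z$. For unary $R$ the mean is omitted. Call $a$ and $b$ *twins* if $d(a,b)=0$. This is an equivalence relation. Replacing a vertex by a twin never changes the truth of an equality-free formula, and this includes formulas over the extended atoms.

We carry out the construction twice, once for $u_0=\min(1,d(q,p))$ and once for $u_0=1$. Put
$$u_{i+1}=\operatorname{Mean}_y\mathrm{ReLU}\bigl(u_i-d(q,y)\bigr).$$
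For all values of $p$ and $q$ we have $1\ge u_0\ge u_1\ge\dots\ge0$. If $u_0>0$, then all $u_i$ are positive, because $y=q$ contributes to the mean. In that case the ratios
$$r_i=u_{i+1}/u_i=\operatorname{Mean}_y\mathrm{ReLU}\bigl(1-d(q,y)/u_i\bigr)$$
satisfy
$$1\ge r_0\ge r_1\ge\dots>0.\tag{1}$$
The ratios are used only in the analysis.

*Evaluation.* The *level* of an occurrence of a subformula is $k$ minus the number of quantifiers above it. For an occurrence $\psi$ of level $i$, define a term $T_i[\psi]$ with values in $[0,u_i]$:
$$\begin{aligned}
T_i[\alpha]&=\min(u_i,\alpha)\quad\text{for extended atoms }\alpha,\\
T_i[\neg\psi]&=u_i-T_i[\psi],\\
T_i[\psi\vee\chi]&=\max(T_i[\psi],T_i[\chi]),\\
T_{i+1}[\exists y\,\psi]&=\min\bigl(u_{i+1},\ \operatorname{Mean}_y\mathrm{ReLU}(2T_i[\psi]-u_i)\bigr).
\end{aligned}$$

*Inconsistency.* For each occurrence $\exists y\,\psi$ of level $i+1$, put
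$$\mathrm{err}_\psi=\min\bigl(\mathrm{ReLU}(2T_i[\psi]-u_i),\ u_{i+1}-T_{i+1}[\exists y\,\psi]\bigr)\ \ge0.$$
This term detects a witness for $\psi$ that the value of $\exists y\,\psi$ does not reflect. For a map $\pi$ from the free variables of $\psi$ to $\{x,z_1,\dots,z_\ell\}$, let $\mathrm{err}^\pi_\psi$ be the result of substituting according to $\pi$, avoiding capture. Set
$$\mathrm{Err}=\sum_{\psi,\pi}\operatorname{Mean}_{z_1,\dots,z_\ell}\mathrm{err}_\psi^\pi .$$
Choose an integer $n_0\ge\ell$ such that
$$h\,(n+1)^\ell\exp\Bigl(-\frac{n-\ell}{4\sqrt n}\Bigr)<\frac12\qquad\text{for all }n\ge n_0,\tag{2}$$
and define
$$M(x,p,q)=\mathrm{ReLU}\Bigl(\min\bigl(2T_k[\varphi]-u_k,\ \ u_{k+2\ell}-8(2n_0)^\ell\,\mathrm{Err}\bigr)\Bigr).$$
The term $N$ is the sum of $\operatorname{Mean}_{p,q}M$ over the two choices of $u_0$. It is positive exactly if $M$ is positive for some choice of $u_0$, $p$, and $q$.

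**Claim 1.** If $G^+\models\varphi(v)$, then $M>0$ for some such choice.

Choose $q$ in a twin class of least mass $\mu$. If all vertices are twins, use $u_0=1$. Otherwise use the first version of $u_0$, and choose $p$ so that $d(q,p)$ is positive and as small as possible. In both cases only the twins of $q$ contribute to $u_{i+1}$, so $u_{i+1}=\mu u_i>0$.

By induction, $T_i[\psi]$ equals $u_i$ where $\psi$ is true and $0$ where it is false. For the quantifier step, observe that the witnesses form a union of twin classes, so their mass is $0$ or at least $\mu$. It follows that $\mathrm{Err}=0$ and $M=u_{k+2\ell}>0$.

**Claim 2.** If $M>0$ for some choice, then $G^+[S]\models\varphi(v)$ for some $S\ni v$.

Fix the choice. As $M>0$, all $u_i$ are positive. Let $r=r_k$ and $n=\lceil n_0/r^2\rceil$. Then $n_0\le n\le2n_0/r^2$ and $r\ge1/\sqrt n$. Draw $s_1,\dots,s_n$ independently, with probabilities proportional to $w$. Put $s_0=v$ and $S=\{s_0,\dots,s_n\}$. We show that, with positive probability, the following hold for every occurrence $\exists y\,\psi$, of level $i+1$, and all assignments into $S$:

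- (i) $\mathrm{err}_\psi\le u_k/4$;
- (ii) if $T_{i+1}[\exists y\,\psi](\bar a)>u_{i+1}/4$, then $T_i[\psi](\bar a,b)>u_i/2$ for some $b\in S$.

Consider (i). Every assignment into $S$ arises from some $\pi$ by sending $x$ to $v$ and $z_1,\dots,z_\ell$ to samples with distinct positive indices. By Markov's inequality and the union bound, (i) fails with probability at most $4n^\ell\,\mathrm{Err}/u_k$. From $M>0$ and (1) we obtain
$$8(2n_0)^\ell\,\mathrm{Err}<u_{k+2\ell}\le u_kr^{2\ell}.$$
Since $n\le2n_0/r^2$, the failure probability is below $1/2$.

Consider (ii). The term $\mathrm{ReLU}(2T_i[\psi]-u_i)$ is at most $u_i$, and it vanishes unless $T_i[\psi]>u_i/2$. The premise of (ii) thus implies that the suitable vertices $b$ have mass more than $r_i/4\ge r/4$. There are at most $h(n+1)^\ell$ choices of an occurrence and of sample indices for $\bar a$. Once the samples with those indices are fixed, at least $n-\ell$ independent samples remain. They all miss the suitable vertices with probability at most $e^{-(n-\ell)r/4}$. By (2), condition (ii) fails with probability below $1/2$.

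Fix a set $S$ that satisfies (i) and (ii). We prove by induction that, for every occurrence $\psi$ of level $i$ and all assignments into $S$,
$$T_i[\psi]\ge\tfrac34u_i\ \text{ if }G^+[S]\models\psi,\qquad T_i[\psi]\le\tfrac14u_i\ \text{ otherwise.}$$
Atoms and connectives are immediate. Suppose that $\exists y\,\psi$ has a witness in $G^+[S]$. At this witness, the first argument of the minimum in $\mathrm{err}_\psi$ is at least $u_i/2>u_k/4$. By (i), the second argument is at most $u_k/4\le u_{i+1}/4$, as required. If there is no witness, then $T_i[\psi](\bar a,b)\le u_i/4$ for all $b\in S$, and (ii) gives the required bound.

Finally, $M>0$ implies $T_k[\varphi]>u_k/2$. Hence $G^+[S]\models\varphi(v)$. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to express every $\mathcal P\in\mathrm{EXT}_\Gamma\cap\mathrm{FO}$ by a ReLU term. Lemma 2 gives an equality-free definition $\varphi$ of $\mathcal P$. Apply Theorem 3 to
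$$\varphi\wedge\bigwedge_{\gamma\in\Gamma}\forall\bar z\,\bigl(\mathrm{Ne}_\gamma(\bar z)\to\exists\bar y\,\gamma(\bar z,\bar y)\bigr).$$
The added conjuncts hold in every $G^+$, so $N$ accepts all of $\mathcal P$. If $N$ accepts $(G,v)$, then some $G[S]$ satisfies $\varphi(v)$, and the added conjuncts say that $G$ is a $\Gamma$-extension of $G[S]$. Thus $(G,v)\in\mathcal P$. ∎

Theorem 3 holds for all weightings and all signatures. This yields a preservation theorem for ordinary FO with equality.

**Corollary 1.** *For every FO formula $\varphi(x)$, possibly with equality, the following are equivalent:*

1. *$\varphi$ is preserved under extensions of finite structures;*
2. *there is a ReLU term $N(x)$ over $\tau\cup\{=\}$, with unguarded means only, such that $G\models\varphi(v)\Leftrightarrow N^{G,w}(v)>0$ for all finite $G$, all $v$, and all weightings $w$.*

*Proof.* Take $\Gamma=\emptyset$ and treat equality as one more relation symbol. Theorem 3 gives $1\Rightarrow2$. Point 1 of Lemma 3 with $S=V$ gives $2\Rightarrow1$. ∎

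Correctness under all weightings is a semantic condition, and it cannot be dropped. With equality and uniform weights, the terms $u_0=1$ and $u_{i+1}=\operatorname{Mean}_{y,y'}\min(u_i,\,y=y')$ have the values $u_i=|V|^{-i}$. For these units, $T_k[\varphi]$ defines $\varphi$, whatever $\varphi$ is. This is why our GNNs have no equality test.

## 5 Sigmoid Activation

For sigmoid activation, alternation-freeness holds at every order.

**Theorem 4.** $\mathrm{HO}^\sigma_\Gamma\cap\mathrm{MSO}=\exists\mathrm{FO}_\Gamma$. *More generally, every blow-up invariant property in $\mathrm{HO}^\sigma_\Gamma$ belongs to $\exists\mathrm{FO}_\Gamma$. The same holds for $\tanh$.*

We work with $\tanh$. The plan is to view the output of a network as a function of the vertex weights. If this function is not zero, we find a bounded number of vertices that already witness this. The first step is to show that neurons cancel only for obvious reasons.

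Let $\mathcal T_n$ be the smallest ring of functions on $(0,\infty)^n$ that is closed under $g\mapsto\tanh g$ and contains all quotients of polynomials whose denominator has no zero in $(0,\infty)^n$.

**Lemma 4.** *Let $g_1,\dots,g_m\in\mathcal T_n$ be non-constant, with $g_j\ne\pm g_k$ for $j\ne k$. Then $1,\tanh g_1,\dots,\tanh g_m$ are linearly independent over the field $\mathbb R(w_1,\dots,w_n)$.*

Statements of this kind with constant coefficients are known from work on the identifiability of neural networks (Sussmann 1992; Fefferman 1994; Vlačić and Bölcskei 2021). We need rational functions as coefficients, and derive this version from a theorem of Ax (1971) in Appendix B.

A set $S\subseteq V$ is a *certificate* for an instance $e$ if $e^{S'}\not\equiv0$ whenever $S\subseteq S'\subseteq V$. Point 2 of Lemma 3 has two consequences:

- (a) if $e^V\equiv0$, then $e^S\equiv0$ for every $S$;
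- (b) if $e^S\not\equiv0$, then $\mathrm{cl}(e,S)$ is a certificate for $e$.

**Lemma 5.** *Every instance $e$ of a $\tanh$ pre-activation with $e^V\not\equiv0$ has a certificate whose cardinality is bounded in terms of the size of the pre-activation alone.*

*Proof.* We use induction on the nesting depth of $\tanh$, for all sizes simultaneously. "Bounded" means bounded in terms of depth and size, independently of the graph and of the real coefficients. By (b), it suffices to find a bounded $S$ with $e^S\not\equiv0$.

Write $e=\sum_ic_im_i$ and expand the outermost means. This gives
$$e^V=\sum_{j\in J}\rho_j\,\nu_j^V,$$
where the $\nu_j$ are instances of neurons. A neuron $m_i$ contributes one index, with coefficient $c_i$. A mean $m_i$ with guard set $Y_i$ contributes one index for each $\bar b\in Y_i$, with coefficient $c_iw(\bar b)/w(Y_i)$.

Let $S_0$ be a bounded non-empty set that contains the entries of one tuple from each non-empty $Y_i$. For $S\supseteq S_0$, let $\rho|_S$ be the result of setting the weights outside $S$ to zero in $\rho$. The denominators remain positive, and
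$$e^S=\sum_{j\in J}\rho_j|_S\;\nu_j^S .$$

We now collect equal neurons. Let $\Lambda_0^S$ be the part of this sum in which $\nu_j^S$ is constant. For non-constant $\nu_j^S$, let
$$\Lambda_j^S=\sum_{k:\ \nu_k^S=\nu_j^S}\rho_k|_S\;-\sum_{k:\ \nu_k^S=-\nu_j^S}\rho_k|_S .$$
Then $e^S=\Lambda_0^S+\sum_j\Lambda_j^S\nu_j^S$, with one $j$ from each class of non-constant neurons that agree up to sign. Each such neuron is of the form $\nu_j=\tanh e_j$, where $e_j$ is an instance of smaller depth and $e_j^S\in\mathcal T_{|S|}$. By Lemma 4,
$$e^S\not\equiv0\quad\Longleftrightarrow\quad\text{one of the rational functions }\Lambda^S_0,\ \Lambda_j^S\text{ is non-zero.}\tag{3}$$

In particular, some $\Lambda_*^V$ is non-zero, where $*$ is $0$ or an index in $J$. Write it over the product of the $w(Y_i)$ with $Y_i\neq\emptyset$. Its numerator is then a polynomial of bounded degree. Obtain $S_1$ from $S_0$ by adding the vertices that occur in one monomial of this numerator. Then $S_1$ is bounded and $\Lambda_*^V|_{S_1}\ne0$.

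Let $J_1$ consist of the indices $j$ with $\rho_j|_{S_1}\ne0$, together with $*$ if $*\in J$. A tuple with an entry outside $S_1$ has weight zero after restriction, so $J_1$ is bounded. We enlarge $S_1$ to a set $S$ in two ways.

- For every $j\in J_1$ with $\nu_j^V$ non-constant, let $c=e_j^\emptyset$. Add $\mathrm{cl}(e_j,\emptyset)$ and a certificate for $e_j-c$. Then $e_j^S\not\equiv c$, while $c$ is a limit of values of $e_j^S$ by Lemma 3. So $\nu_j^S$ is non-constant.
- For every two such indices $j,k$ and every sign with $e_j^V\pm e_k^V\not\equiv0$, add a certificate for $e_j\pm e_k$.

After renaming variables apart, $e_j-c$ and $e_j\pm e_k$ are instances of pre-activations of smaller depth and bounded size. The induction hypothesis therefore lets us choose $S$ bounded. At depth zero, all $\nu_j^V$ are constant and nothing is added.

By this construction and (a), the same neurons indexed by $J_1$ are constant under $S$ as under $V$, and they have the same values. The remaining ones satisfy the same equations $\nu_j=\pm\nu_k$ under $S$ as under $V$. Indices outside $J_1$ contribute nothing after restriction to $S_1$. Consequently,
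$$\Lambda_*^S|_{S_1}=\Lambda_*^V|_{S_1}\ne0,$$
and (3) gives $e^S\not\equiv0$. ∎

*Proof of Theorem 4.* Let the pre-activation $g(x)$ define a blow-up invariant property $\mathcal P$. By Lemma 1, this covers the case $\mathcal P\in\mathrm{MSO}$.

Let $(G,v)\in\mathcal P$, and let $e$ be the instance $g(v)$. Then $e^V\not\equiv0$, so Lemma 5 gives a bounded $S$ with $e^S\not\equiv0$. Lemma 1 gives $e^V\ge0$, and thus $e^S\ge0$ by Point 2 of Lemma 3. Hence $e^S(w)>0$ for some $w$.

The set $C=\mathrm{cl}(e,S)\cup\{v\}$ is bounded. Take one variable for each of its vertices, using $x$ for $v$. Form the conjunction of all extended atoms and negated extended atoms that hold in $G^+[C]$, and quantify the variables other than $x$ existentially. This gives an $\exists\mathrm{FO}_\Gamma$ formula $\delta(x)$ that is true in $(G,v)$.

We claim that $\delta$ implies $\mathcal P$. Suppose that $H\models\delta(v')$, and let $H'=|C|\cdot H$. Choosing distinct copies of the witnesses embeds $G^+[C]$ into $(H')^+$, with $v$ mapped to $(v',1)$. Point 1 of Lemma 3 gives a weighting of $H'$ under which $g$ is positive at $(v',1)$. By Lemma 1, $(H',(v',1))\in\mathcal P$, and therefore $(H,v')\in\mathcal P$.

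Up to renaming, only finitely many formulas $\delta$ arise. Their disjunction defines $\mathcal P$.

For the converse, put an $\exists\mathrm{FO}_\Gamma$ formula into negation normal form. We translate each subformula into a non-negative pre-activation that is positive exactly where the subformula holds. Literals become $\alpha$ or $1-\alpha$. Disjunction becomes $g+g'$, and $\exists y$ becomes $\operatorname{Mean}_y\tanh g$. Conjunction becomes
$$\tanh g+\tanh g'-\tanh(g+g').$$
By the addition formula for $\tanh$, this equals $\tanh g\cdot\tanh g'\cdot\tanh(g+g')$, which is positive exactly if $g$ and $g'$ both are. ∎

## 6 Two Variables

The number of variables in Theorem 3 grows with the formula. The separation of ReLU from sigmoid, however, needs only two. A two-variable network stores features only for single vertices. In each layer, a vertex $v$ averages over all vertices $u$ a message that depends on the features of $v$ and $u$ and on the edges between them.

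As usual, $\Sigma_m$ denotes the prenex FO formulas with at most $m$ quantifier blocks, the first being existential.

**Theorem 5.** *On directed graphs with six vertex labels, there is for every $m\ge1$ an FO property that has no $\Sigma_m$ definition and is defined by a ReLU term with two variables and unguarded means.*

The proof is in Appendix C. It uses the device behind the examples of Tait (1959) and Gurevich (1984), an order with a partial successor relation. The network checks the order by comparing masses, verifies that no successor edge is missing, and obtains a valid unit from this check. It can then evaluate any FO sentence on the word spelled by the order.

Since $\exists\mathrm{FO}_\Gamma\subseteq\Sigma_2$, both $\exists\mathrm{FO}_\Gamma$ properties and their complements have $\Sigma_3$ definitions. Theorems 4 and 5 thus give the following.

**Corollary 2.** *Some FO property of labeled directed graphs is defined by a two-variable ReLU network, but by no simple sigmoid or $\tanh$ network, whatever its number of variables, its guards, and its type of threshold.*

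## 7 Conclusion

For equality-free networks with mean aggregation and a strict threshold, continuity implies that MSO properties are preserved under $\Gamma$-extensions. Within FO, ReLU networks express everything that this restriction and scale invariance allow, whereas simple sigmoid networks express only the existential properties. These results assume exact arithmetic and no margin: the positive outputs of our networks may tend to zero as graphs grow.

Three questions remain open. We have characterized ReLU networks relative to FO, but have only an upper bound relative to MSO. We do not know whether Theorem 4 extends to all analytic combination functions, or even to sigmoid networks with products, for which Lemma 4 no longer suffices. Finally, one may ask for exact characterizations at each fixed number of variables.

## A Proofs for Section 2

*Proof of Lemma 1.* Atoms and guards in $m\cdot G$ depend only on projections to $G$, and a tuple $\bar b$ has $\prod_i m(b_i)$ copies. Induction on terms therefore gives
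$$t^{m\cdot G}\bigl((a_1,i_1),\dots,(a_k,i_k)\bigr)=t^{G,m}(a_1,\dots,a_k).\tag{4}$$
Multiplying all weights by the same constant changes no mean. This proves Point 1.

For Point 2, fix $(G,v)$ and color each vertex $(a,i)$ of a blow-up with $a$. The relations of $m\cdot G$ are defined from the colors by quantifier-free formulas that do not depend on $m$. We use a standard consequence of MSO games (see Libkin 2004, Chapter 7). For each quantifier rank there is a $c$ such that MSO formulas of that rank cannot distinguish two pointed colored sets if the points have the same color and every color occurs at least $c$ times in both sets. So $\mathcal P$ does not distinguish $c\cdot G$ from $(cm)\cdot G$. These graphs are scalings of $G$ and $m\cdot G$, respectively, and Point 1 applies.

For Point 3, equation (4) shows that $t^{G,w}(v)>0$ is equivalent to $(G,v)\in\mathcal P$ for all integer weightings, and hence for all rational ones. Both implications follow because $t^{G,w}(v)$ is continuous in $w$. ∎

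*Proof of Lemma 2.* Equality-free formulas are invariant under blow-ups, by induction on formulas.

For the converse, define an equality-free formula $\psi^*$ for each FO formula $\psi$. An atom $y=z$ becomes $\top$ if $y$ and $z$ are the same variable, and $\bot$ otherwise. Other atoms are unchanged, and $*$ commutes with the connectives. Finally,
$$(\exists y\,\psi)^*=\exists y\,\psi^*\ \vee\bigvee_{z\text{ free in }\exists y\psi}(\psi[y:=z])^*.$$
Let $c$ be at least the number of free variables of $\psi$ plus its quantifier rank. By induction, pairwise distinct vertices satisfy $\psi$ in $c\cdot G$ if and only if their projections satisfy $\psi^*$ in $G$. Indeed, a witness is either the value of a free variable or a new vertex, and every vertex of $G$ still has an unused copy. So if $\varphi$ defines a scale invariant property, then $\varphi^*$ defines the same property. ∎

## B Proofs for Section 5

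We use Theorem 3 of Ax (1971), applied to the fraction field of the real-analytic functions on a connected open set $U\subseteq\mathbb R^n$, with the partial derivatives as derivations. In this case it states the following. If $y_1,\dots,y_d$ are real-analytic on $U$ and linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})\ \ge\ d+\operatorname{rank}\bigl(\partial y_i/\partial w_j\bigr).$$

*Proof of Lemma 4.* Let $B\subseteq\mathcal T_n$ be the finite set consisting of the coordinates $w_1,\dots,w_n$, the functions $g_j$, and every argument of $\tanh$ used in building them. Modulo constants, the functions $2b$ with $b\in B$ generate a finitely generated torsion-free abelian group. Choose integer combinations $y_1,\dots,y_d$ of them that represent a basis, and put $z_i=e^{y_i}$.

Each $b\in B$ satisfies $2b=2\beta+\sum_ia_iy_i$ for some $\beta\in\mathbb R$ and $a\in\mathbb Z^d$. Writing $z^a=\prod_iz_i^{a_i}$, we have
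$$\tanh b=\frac{e^{2\beta}z^a-1}{e^{2\beta}z^a+1}.\tag{5}$$
So all members of $B$, and hence all $y_i$, lie in $\mathbb R(w,z)$. Each $w_j$ is an affine function of the $y_i$, so the Jacobian has rank $n$. By Ax's theorem, $w_1,\dots,w_n,z_1,\dots,z_d$ are algebraically independent over $\mathbb R$.

Suppose that $\rho_0+\sum_j\rho_j\tanh g_j=0$ is a non-trivial relation. We may assume that the $\rho_j$ are polynomials. By (5) and algebraic independence, the relation is an identity of rational functions in the indeterminates $w$ and $z$. Substitute for $w$ a real point at which some $\rho_j$ is non-zero. Substitute $e^{2\theta_is}$ for $z_i$, where $\theta_1,\dots,\theta_d\in\mathbb R$ are linearly independent over $\mathbb Q$. We obtain a non-trivial relation
$$c_0+\sum_jc_j\tanh(\alpha_js+\beta_j)=0\qquad\text{for all }s\in\mathbb R.$$
Here $\alpha_j\ne0$ because $g_j$ is non-constant. For $j\ne k$ we have $(\alpha_j,\beta_j)\ne\pm(\alpha_k,\beta_k)$ because $g_j\ne\pm g_k$. As $\tanh$ is odd, we may assume that all $\alpha_j$ are positive.

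The relation extends to an identity of meromorphic functions on $\mathbb C$. Some $c_j$ with $j\ge1$ is non-zero; choose one with $\alpha_j$ largest. Its summand has a pole at $(-\beta_j+\mathrm i\pi/2)/\alpha_j$. Summands with smaller $\alpha_k$ have all their poles farther from the real axis. The other summands with $\alpha_k=\alpha_j$ have poles with a different real part. So this pole does not cancel, a contradiction. ∎

## C Proofs for Section 6

We use two facts about non-empty finite words.

- For every $m$, some FO-definable language over $\{a,b\}$ has no $\Sigma_m$ definition, even with order, successor, and the first and last position available (Brzozowski and Knast 1978; Thomas 1982).
- Every FO-definable language is defined, at the first position, by a temporal formula built from letters, $\neg$, $\vee$, and strict until (Kamp 1968; Gabbay et al. 1980). The formula $\psi\,\mathsf U\,\chi$ holds at a position if $\chi$ holds at a later one and $\psi$ holds strictly in between.

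*Proof of Theorem 5.* Let $L$ be a language as in the first fact. The labels are $A$, $\mathrm{First}$, $\mathrm{Last}$, $Q_0$, $Q_1$, and $Q_2$. With indices modulo $3$, abbreviate
$$\mathrm{Suc}(x,y):=E(x,y)\wedge E(y,x)\wedge\bigvee_i\bigl(Q_i(x)\wedge Q_{i+1}(y)\bigr),\qquad x\preceq y:=E(x,y)\wedge\neg\mathrm{Suc}(y,x).$$
Write $x\approx y$ for $x\preceq y\wedge y\preceq x$, and $x\prec y$ for $x\preceq y\wedge\neg\,y\preceq x$. All these formulas are computed by ReLU terms with values in $\{0,1\}$.

Call a graph *valid* if the following conditions hold:

- $\preceq$ is a total preorder;
- the labels and $\mathrm{Suc}$ depend only on the $\approx$-classes of their arguments;
- $\mathrm{Suc}$ only leads from a class to the next one;
- $\mathrm{First}$ holds at most in the least class, and $\mathrm{Last}$ at most in the greatest.

A valid graph is *complete* if $\mathrm{First}$ and $\mathrm{Last}$ are non-empty and $\mathrm{Suc}$ links every two consecutive classes. Its classes labeled $Q_0$ then spell a word, with the letter $a$ where $A$ holds and $b$ elsewhere. Let $\mathcal P$ consist of the pointed graphs that are invalid, or are complete and spell a word in $L$. This is an FO property, and it ignores the distinguished vertex.

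**Claim 1.** $\mathcal P$ has no $\Sigma_m$ definition.

Given a word of length $n$, take the vertices $0,\dots,3n-1$, with an edge from $i$ to $j$ whenever $i\le j+1$. Label $i$ with $Q_{i\bmod3}$, the two ends with $\mathrm{First}$ and $\mathrm{Last}$, and $3j$ with $A$ if letter number $j+1$ is $a$. This graph is complete and spells the given word. It consists of three copies of the positions of the word, and its relations are quantifier-free definable in the word. A $\Sigma_m$ definition of $\mathcal P$ would therefore give one of $L$.

**Claim 2.** A non-negative two-variable ReLU term $\mathrm{Inv}$ is positive exactly on invalid graphs.

Put
$$\lambda(x)=\operatorname{Mean}_y(y\preceq x),\qquad\mu(x)=\operatorname{Mean}_y(y\approx x),\qquad s(x)=\operatorname{Mean}_y\mathrm{Suc}(x,y).$$
Versions with free variable $y$ are obtained by swapping the two variables. A graph is valid if and only if, for all $x$ and $y$:

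1. $x\preceq y$ or $y\preceq x$;
2. $x\approx y$ implies that $\lambda$, $s$, and all labels agree on $x$ and $y$;
3. $x\prec y$ implies $\lambda(x)+\mu(y)\le\lambda(y)$;
4. $\mathrm{Suc}(x,y)$ implies $\lambda(x)+\mu(y)=\lambda(y)$ and $s(x)=\mu(y)$;
5. $\mathrm{First}(x)$ implies $\lambda(x)=\mu(x)$, and $\mathrm{Last}(x)$ implies $\lambda(x)=1$.

Valid graphs clearly satisfy these conditions. Conversely, Condition 1 gives $\mu>0$. Conditions 1 to 3 then show that $x\preceq y$ is equivalent to $\lambda(x)\le\lambda(y)$, so $\preceq$ is a total preorder. By Condition 4, the set of $\mathrm{Suc}$-successors of a vertex is empty or is the entire next class. By Condition 2, which case applies depends only on the class of the vertex, as do its labels. Condition 5 places $\mathrm{First}$ and $\mathrm{Last}$ correctly.

The conditions form a finite list of implications $\beta\Rightarrow t\le0$, with $\beta$ quantifier-free and $t$ a two-variable ReLU term. Let $\mathrm{Inv}$ be the sum of the terms $\operatorname{Mean}_x\operatorname{Mean}_y\min(\beta,\mathrm{ReLU}(t))$.

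**Claim 3.** There are closed two-variable ReLU terms $u_0=1,u_1,u_2,\dots$ with the following properties. On valid incomplete graphs, $u_1=0$. On complete graphs, $0<u_{i+1}\le\mu_{\min}u_i$, where $\mu_{\min}$ is the least mass of a class.

For a term $t(x)$ with values in $[0,1]$, the product $\mu(x)t(x)$ is computed by $\operatorname{Mean}_y\min(y\approx x,\ t(x))$. We can therefore define
$$\begin{aligned}
D(x)&=\operatorname{Mean}_y\min\bigl(1-\mathrm{Last}(y),\ \mathrm{ReLU}(\mu(x)-s(y))\bigr),\\
Z(x)&=\mathrm{ReLU}\Bigl(\min\bigl(2\operatorname{Mean}_y\mathrm{First}(y)-\mu(x),\ \ \mu(x)^2-4D(x)\bigr)\Bigr).
\end{aligned}$$
If the graph is complete and $\mu(x)=\mu_{\min}$, then $D(x)=0$ and $Z(x)>0$.

Now suppose that the graph is valid and $Z(x)>0$. Call a class *heavy* if its mass exceeds $\mu(x)/2$. The least class is labeled $\mathrm{First}$ and is heavy. A heavy class that is not labeled $\mathrm{Last}$ must have $s>\mu(x)/2$, since otherwise it alone gives $D(x)>\mu(x)^2/4$. It is thus linked to the next class, and that class is heavy as well. By induction along the order, the graph is complete and $\mu(x)<2\mu_{\min}$.

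The terms
$$u_{i+1}=\tfrac12\operatorname{Mean}_x\min\bigl(Z(x),\ \mu(x)u_i\bigr)$$
therefore satisfy Claim 3.

It remains to test membership in $L$. View the sequence of all classes of a complete graph as a word whose letters are sets of labels. The condition that the $Q_0$-classes spell a word in $L$ is FO-definable on this sequence. It is thus defined by a temporal formula $\varphi$. Let $k$ be twice the nesting depth of $\mathsf U$ in $\varphi$.

We construct terms $T_i[\psi](x)$ that, on complete graphs, equal $u_i$ where $\psi$ holds and $0$ elsewhere. Labels and connectives are treated as in Theorem 3. For $\psi\,\mathsf U\,\chi$, let $F=u_i-T_i[\psi]$ and
$$\mathrm{gap}(x,y)=\operatorname{Mean}_x\min\bigl(x\prec y,\ F(x)\bigr)-\operatorname{Mean}_y\min\bigl(y\preceq x,\ F(y)\bigr).$$
The first mean has only $y$ free, and the second only $x$. For $x\prec y$, the value is $u_i$ times the mass of the vertices strictly between $x$ and $y$ at which $\psi$ fails. It is therefore $0$ or at least $u_{i+1}$. Put
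$$T_{i+2}[\psi\,\mathsf U\,\chi](x)=\min\Bigl(u_{i+2},\ \operatorname{Mean}_y\min\bigl(x\prec y,\ T_i[\chi](y),\ \mathrm{ReLU}(u_{i+1}-\mathrm{gap}(x,y))\bigr)\Bigr).$$
The inner minimum is $u_{i+1}$ if $y$ witnesses the until formula, and $0$ otherwise. The witnesses form a union of classes, so the mean is $0$ or at least $\mu_{\min}u_{i+1}\ge u_{i+2}$. The term thus has the required values.

Finally, the two-variable ReLU term
$$\mathrm{Inv}+\mathrm{ReLU}\Bigl(\min\bigl(u_1,\ \operatorname{Mean}_x\min(\mathrm{First}(x),\ T_k[\varphi](x))\bigr)\Bigr)$$
is positive on invalid graphs and zero on valid incomplete graphs. On complete graphs it is positive exactly if the spelled word is in $L$. Hence it defines $\mathcal P$. ∎
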